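# BALL DIVERGENCE AND WEAK CONVERGENCE: A CONTINUITY THEOREM FOR SQUARE-INTEGRABLE LIMITS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

A probability measure on a separable Banach space is determined by its values on balls. We show that balls also determine weak convergence to a square-integrable limit. If $E\|Z\|^2<\infty$, then $Z_k$ converges in distribution to $Z$ if and only if $\|Z_k-x\|$ converges in distribution to $\|Z-x\|$ for each fixed $x$. The norm is arbitrary, and neither tightness nor moments are assumed for $Z_k$. The moment condition on $Z$ is unnecessary in separable reflexive spaces, separable dual spaces, $L^1[0,1]$, $C[0,1]$, $c_0$ and separable spaces with a Gâteaux differentiable norm. Whether it can always be removed is left open. Under the same conditions, Ball Divergence characterizes weak convergence to any measure that has full support and gives no mass to spheres. For such a measure, the Ball Divergence permutation test is uniformly consistent against a class of alternatives exactly when the measure is outside the weak closure of the class, whatever the ratio of the sample sizes. Minimum Ball Divergence estimators of such a measure are consistent over any model that contains it.

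*AMS subject classifications:* Primary 60B10, 62G10; secondary 60B11, 62G20.

*Keywords and phrases:* Ball Divergence; Banach space; Convergence-determining class; Horofunction; Uniform consistency.

## 1. Introduction.

The Cramér–von Mises test rests on two properties of the distribution function. It identifies a probability measure, and its convergence is equivalent to weak convergence. The first property gives consistency against a fixed alternative. The second ensures that a small discrepancy means that the distributions are close. Linear projections have both properties in $\mathbb R^d$, by the Cramér–Wold theorem, but lose the second in infinite dimensions. For example, every continuous linear functional of the $k$th unit vector of $\ell^2$ tends to zero. Weak convergence of random functions therefore usually requires a separate proof of tightness.

Balls are a natural substitute for half-lines. They do not determine measures on every compact metric space (Davies [6]). However, Preiss and Tišer [15], after earlier work of Hoffmann-Jørgensen [10], proved that they do so on every separable Banach space. On this basis Pan, Tian, Wang and Zhang [14] introduced Ball Divergence (BD), and showed that it separates two measures when one of them has full support. Identification by balls has since been studied in metric spaces by Wang et al. [21], Dubey, Chen and Müller [7] and van Delft [19]. Banerjee and Ghosh [2] obtained the minimax separation rate of a BD test when separation is measured by BD itself.

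Identification does not say whether a small BD forces two measures to be close. In finite dimensions this follows from compactness, because convergence on balls implies tightness. In infinite dimensions balls are not compact. They are not closed under intersection either, so the usual criterion for a convergence-determining class does not apply.

The existing convergence results are of a different kind. Topsøe [18] and Aniszczyk [1] studied the opposite implication, from weak convergence to uniform convergence over balls. Grinblat [9] and Baushev [3] derived weak convergence from convergence of the norm together with linear functionals, after a renorming or under a convexity condition. Liu and Pagès [13] characterized quadratic Wasserstein convergence in Hilbert space by mean squared distances to two-point sets. For kernel discrepancies, see [17] on weak convergence in locally compact spaces and [22] on identification in Banach spaces. We are not aware of an earlier convergence criterion that uses only single balls and allows an arbitrary norm.

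We prove such a criterion. In every separable Banach space, convergence on balls to a measure with a finite second moment implies weak convergence. In particular, a limit theorem with a Gaussian limit is equivalent to a family of one-dimensional limit theorems for distances. In the spaces listed in Section 2.1, which include $L^p[0,1]$ for $1\le p<\infty$ and $C[0,1]$, no moment is needed. For a measure with full support and null spheres, this determines the classes of alternatives against which the BD test is uniformly consistent.

The proof studies the limit of the random functions $x\mapsto\|x+Z_k\|$, which need not be the distance to any point. It has two main steps. First, we choose centers near which the norm becomes, uniformly over bounded perturbations, a translate of one sublinear function. This recovers the laws of a weak\* dense family of linear functionals, up to an arbitrarily small error. These functionals need not form a linear space. Second, we prove a variance inequality by averaging over random centers, and use it to restore linearity.

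Section 2 gives the continuity theorem and its consequence for BD. Section 3 treats testing and estimation, and Section 4 concludes. The technical proofs are in the Appendix.

## 2. Weak Convergence based on Balls.

Throughout, $(V,\|\cdot\|)$ is a nonzero real separable Banach space with dual $V^*$, and $\rho(u,v)=\|u-v\|$. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. A sphere is a set $\{z:\|z-x\|=r\}$ with $r\ge0$. All probability measures are Borel. We write $\Rightarrow$ for weak convergence, $\overset d=$ for equality in law and $\le_{st}$ for stochastic order.

### 2.1. *The Continuity Theorem.*

**Definition 2.1.** *A probability measure $\mu$ on $V$ satisfies Condition (C) if at least one of the following holds.*

- **(C1)** $\int\|z\|^2\mu(dz)<\infty$.
- **(C2)** *A family of closed balls of $V$ has a common point whenever each finite subfamily has one.*
- **(C3)** *$V=C_0(S)$ with the supremum norm, where $S$ is a locally compact second countable Hausdorff space.*
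- **(C4)** *The norm of $V$ is Gâteaux differentiable away from the origin.*

Condition (C1) places no restriction on $V$, and the other three place none on $\mu$. Property (C2), studied in [8], holds if there is a norm-one projection of $V^{**}$ onto $V$, because closed balls of $V^{**}$ are weak\* compact. It therefore covers every norm on a reflexive space, every separable dual space, and $L^1[0,1]$. Case (C3) covers $C[0,1]$ and $c_0$.

**Theorem 1.** (*Continuity theorem*) *Suppose that $\mu$ satisfies Condition (C), and let $\mu_k$ be arbitrary probability measures on $V$. Let $Z\sim\mu$ and $Z_k\sim\mu_k$. The following are equivalent.*

1. $\mu_k\Rightarrow\mu$.
2. *$\mu_k(\bar B(x,r))\to\mu(\bar B(x,r))$ for every ball whose sphere is $\mu$-null.*
3. *$\|Z_k-x\|\Rightarrow\|Z-x\|$ for every $x\in V$.*

To prove it, we first describe the possible limits of distance functions. Let $\mathcal L$ be the space of 1-Lipschitz functions on $V$ with the topology of pointwise convergence. Since $V$ is separable, $\mathcal L$ is Polish, and the sets $\{h:|h(0)|\le R\}$ are compact. Put $\tau_z(x)=\|x+z\|$, and let $\mathcal T$ be the closure of $\{\tau_z:z\in V\}$ in $\mathcal L$. Its elements are the *types* of Krivine and Maurey [12]. Each $\eta\in\mathcal T$ is convex and satisfies

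$$
\big|\eta(x)-\|x\|\big|\le\eta(0). \tag{2.1}
$$

**Definition 2.2.** *A shadow of $Z$ is a random element $T$ of $\mathcal T$ such that $T(x)\overset d=\|x+Z\|$ for each $x\in V$. A linear minorant of $T$ is a family of real random variables $L(f)$, $f\in V^*$, on the same probability space such that $L(af+bg)=aL(f)+bL(g)$ a.s. for all $a,b,f,g$, and*

$$
T(x)\ge f(x)+L(f)\quad\text{a.s., whenever }\|f\|\le1\text{ and }x\in V. \tag{2.2}
$$

Applying (2.2) to $\pm f$ gives $|L(f)|\le\|f\|T(0)$. Also, $T(-\,\cdot)$ is a shadow of $-Z$ with linear minorant $-L$. We refer to this substitution as *reflection*.

Only the one-dimensional marginals of a shadow are prescribed. The first lemma gives a condition under which its whole law is determined.

**Lemma 2.1.** *Let $T$ be a shadow of $Z$ with linear minorant $L$. Let $g_i\in V^*$ satisfy $\|z\|=\sup_i|g_i(z)|$ for all $z$. If $(L(g_i))_{i\ge1}\overset d=(g_i(Z))_{i\ge1}$, then $T\overset d=\tau_Z$. In particular, $T\overset d=\tau_Z$ if $L(f)\overset d=f(Z)$ for every $f\in V^*$.*

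**Proof.** The map $z\mapsto(g_i(z))_i$ is a continuous injection of $V$ into $\mathbb R^{\mathbb N}$. It has a Borel image and a Borel inverse [11, Section 15]. Hence there is a random element $Y\overset d=Z$ with $g_i(Y)=L(g_i)$ for all $i$, a.s.

By (2.2), $T(x)\ge\|x+Y\|$ a.s. The two sides have the same law, so they are a.s. equal. Letting $x$ range over a countable dense set gives $T=\tau_Y$ a.s. The last assertion follows from linearity and the Cramér–Wold theorem, since a sequence $(g_i)$ exists by separability. □

The next two lemmas are the main steps, and are proved in the Appendix. The first holds in every separable Banach space and needs no moment.

**Lemma 2.2.** *Let $T$ be a shadow of $Z$ with linear minorant $L$. For every $f\in V^*$ there are $f_j\in V^*$ such that*

$$
\|f_j\|\le\|f\|,\qquad f_j\to f\ \text{ weak}^*,\qquad L(f_j)\Rightarrow f(Z). \tag{2.3}
$$

**Lemma 2.3.** *Let $E\|Z\|^2<\infty$, and let $T$ be a shadow of $Z$ with linear minorant $L$. Suppose that for each $f\in V^*$ the pair $(T,L(f))$ lies a.s. in the closure of $\{(\tau_z,f(z)):z\in V\}$. Then*

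$$
EL(f)^2\ge Ef(Z)^2\qquad\text{for all }f\in V^*.
$$

**Proof of Theorem 1.** Statements 2 and 3 are restatements of each other, and 1 implies 3 by the continuous mapping theorem. Assume 3.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Since $(\|Z_k\|)$ is tight, the laws of $(\tau_{Z_k},f_1(Z_k),\dots,f_d(Z_k))$ are tight in $\mathcal L\times\mathbb R^d$ for any $f_1,\dots,f_d\in V^*$. They converge along $\mathcal U$, and the limits are consistent. Kolmogorov's extension theorem gives $T$ and $(L(f))_{f\in V^*}$ with these limit laws.

By the portmanteau theorem, $(T,L(f_1),\dots,L(f_d))$ lies a.s. in the closure of $\{(\tau_z,f_1(z),\dots,f_d(z)):z\in V\}$. Thus $T$ is a shadow of $Z$, $L$ is a linear minorant, and the closure hypothesis of Lemma 2.3 holds.

It suffices to show that $T\overset d=\tau_Z$. Indeed, $\mathcal U$ is arbitrary, so this gives $\tau_{Z_k}\Rightarrow\tau_Z$. The map $z\mapsto\tau_z$ is a homeomorphism onto its image, because $\tau_y(-z)=\|y-z\|$. Every open subset of $V$ is therefore the preimage of an open subset of $\mathcal L$, and the portmanteau theorem gives $Z_k\Rightarrow Z$.

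*Case (C1).* By Lemma 2.3,

$$
q(f)=EL(f)^2-Ef(Z)^2
$$

is a nonnegative quadratic form on $V^*$. Hence $\sqrt q$ is a seminorm. If $(f_j)$ satisfies (2.3), then $q(f_j)\to0$. This is because $L(f_j)^2$ and $f_j(Z)^2$ are dominated by the integrable variables $\|f\|^2T(0)^2$ and $\|f\|^2\|Z\|^2$, so both expectations tend to $Ef(Z)^2$.

If $(d_j)$ is a bounded weak\* null sequence with $q(d_j)\to0$, then

$$
EL(d_j)^2=q(d_j)+Ed_j(Z)^2\to0. \tag{2.4}
$$

For each $f$, fix a sequence $(f_j)$ as in (2.3). Since $\sqrt q$ is a seminorm, (2.4) applies to the difference of any two subsequences of $(f_j)$. Thus $L(f_j)$ is Cauchy in $L^2$. Call its limit $\Lambda(f)$.

Applying (2.4) to $d_j=(af+bg)_j-af_j-bg_j$ shows that $\Lambda$ is linear. Passing to the limit in (2.2) shows that $\Lambda$ is a linear minorant of $T$. Finally, $\Lambda(f)\overset d=f(Z)$ by (2.3). Lemma 2.1, applied to $\Lambda$, gives the claim.

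*Case (C2).* Let $\eta\in\mathcal T$. Any finitely many of the balls $\bar B(-x,\eta(x)+\varepsilon)$, with $x\in V$ and $\varepsilon>0$, have a common point. By (C2), there is $y\in V$ with $\tau_y\le\eta$.

The set $\{(\eta,y):\tau_y\le\eta\}$ is closed in $\mathcal T\times V$. By the Jankov–von Neumann theorem [11, Theorem 18.1], $y$ can be chosen as a universally measurable function of $\eta$. On the completed probability space we obtain a random element $Y$ with $\tau_Y\le T$.

Now $f\mapsto f(Y)$ is a linear minorant of $T$. Lemma 2.2, applied to this minorant, gives $f_j(Y)\Rightarrow f(Z)$, while $f_j(Y)\to f(Y)$ pointwise. Hence $f(Y)\overset d=f(Z)$ for every $f$, and Lemma 2.1 applies.

Cases (C3) and (C4) are more elementary and use only Lemma 2.1. They are treated in the Appendix. □

**Remark 2.1.** Lemma 2.2 contains the theorem of Preiss and Tišer [15], with no moment assumption. If the laws of $Y$ and $Z$ agree on balls, take $T=\tau_Y$ and $L(f)=f(Y)$ to get $f(Y)\overset d=f(Z)$ for all $f$.

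**Remark 2.2.** Large balls alone do not suffice in Theorem 1. The unit vectors $e_k$ of $c_0$ satisfy $\|e_k-x\|\to\max(\|x\|,1)$. Thus $\mu_k=\delta_{e_k}$ and $\mu=\delta_0$ satisfy statement 2 for all radii $r>1$, although $\mu_k$ does not converge.

### 2.2. *Ball Divergence and Weak Convergence.*

The Ball Divergence of [14] is $D(\mu,\nu)=A(\mu,\nu)+A(\nu,\mu)$, where

$$
A(\mu,\nu)=\iint_{V\times V}[\mu-\nu]^2\big(\bar B(u,\rho(u,v))\big)\,\mu(du)\mu(dv).
$$

Its square root does not satisfy the triangle inequality [14, Remark 2.2], so we let both arguments vary in the next theorem.

**Theorem 2.** *Suppose that $\mu$ has support $V$ and satisfies Condition (C). Let $\mu_k\Rightarrow\mu$, and let $\nu_k$ be arbitrary probability measures on $V$.*

*(a) If $A(\mu_k,\nu_k)\to0$, and in particular if $D(\mu_k,\nu_k)\to0$, then $\nu_k\Rightarrow\mu$.*

*(b) If every sphere is $\mu$-null, then $D(\mu_k,\nu_k)\to0$ if and only if $\nu_k\Rightarrow\mu$.*

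**Proof.** (a) Fix $x\in V$, $r\ge0$ and $\varepsilon>0$, and choose $y$ with $\|y-x\|=r+3\varepsilon$. For $u\in B(x,\varepsilon)$ and $v\in B(y,\varepsilon)$,

$$
\bar B(x,r)\subset\bar B(u,\rho(u,v))\subset\bar B(x,r+6\varepsilon).
$$

Consequently

$$
\mu_k(B(x,\varepsilon))\,\mu_k(B(y,\varepsilon))\,\big[\nu_k(\bar B(x,r))-\mu_k(\bar B(x,r+6\varepsilon))\big]_+^2\le A(\mu_k,\nu_k).
$$

The same holds with $\mu_k$ and $\nu_k$ exchanged inside the bracket. The first two factors have positive lower limits, since $\mu$ has full support. Hence

$$
\limsup_k\nu_k(\bar B(x,r))\le\mu(\bar B(x,r+6\varepsilon)),\qquad
\liminf_k\nu_k(\bar B(x,r+6\varepsilon))\ge\mu(B(x,r)).
$$

As $r$ and $\varepsilon$ are arbitrary, $(\nu_k)$ satisfies statement 2 of Theorem 1.

(b) Suppose that $\nu_k\Rightarrow\mu$ and $(u_k,v_k)\to(u,v)$. Since spheres are $\mu$-null, the portmanteau theorem shows that the $\mu_k$- and $\nu_k$-measures of $\bar B(u_k,\rho(u_k,v_k))$ both tend to $\mu(\bar B(u,\rho(u,v)))$. The same is true along subsequences. The integrand of $D(\mu_k,\nu_k)$ therefore tends to zero uniformly on compact sets. It is bounded by one and both sequences are tight, so $D(\mu_k,\nu_k)\to0$. The other direction is (a). □

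**Remark 2.3.** Every Gaussian measure with full support satisfies all the hypotheses of Theorem 2, whatever the norm. It has a second moment and no atoms. Moreover, $r\mapsto\mu(\bar B(x,r))$ is positive and log-concave on $(0,\infty)$ by [5], and hence continuous there.

**Remark 2.4.** The support assumption cannot simply be omitted. An isometric copy of Davies's example [6] in $C[0,1]$ gives distinct compactly supported measures with $D=0$. See also [19, Proposition 2.2].

## 3. Asymptotic Properties.

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with empirical measures $\hat\mu_n$ and $\hat\nu_m$. The statistic of [14] is $D_{n,m}=D(\hat\mu_n,\hat\nu_m)$. Its permutation $p$-value is the proportion of permutations of the pooled sample that give a value at least $D_{n,m}$. Fix $\alpha\in(0,1)$, and reject when this $p$-value is at most $\alpha$. The test has level $\alpha$. We denote its power by $\beta_{n,m}(\mu,\nu)$ and the Prokhorov metric by $d_P$.

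The first result bounds the type II error uniformly. The alternatives are not required to be tight or to have moments, and the ratio $n/m$ is unrestricted.

**Theorem 3.** (*Uniform consistency*) *Let $\mathcal K$ be a weakly compact set of probability measures, each with support $V$ and each satisfying Condition (C). For every $\varepsilon>0$ there is $\delta=\delta(\mathcal K,\varepsilon)\in(0,1]$ with the following property. If $\mu\in\mathcal K$ and $d_P(\mu,\nu)\ge\varepsilon$, then $D(\mu,\nu)\ge\delta$ and*

$$
1-\beta_{n,m}(\mu,\nu)\le\frac{144}{\alpha\,\delta^2\min(n,m)}\qquad\text{for all }n,m\ge1.
$$

When spheres are null, separation in the weak topology is also necessary.

**Theorem 4.** (*Uniformly detectable alternatives*) *Suppose that $\mu$ has support $V$, satisfies Condition (C) and gives no mass to spheres. For a nonempty class $\mathcal A$ of probability measures on $V$,*

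$$
\inf_{\nu\in\mathcal A}\beta_{n,m}(\mu,\nu)\to1\quad\text{as }\min(n,m)\to\infty
$$

*if and only if $\mu$ is not in the weak closure of $\mathcal A$.*

Theorem 2 also applies when the second measure is fitted to the data. No compactness of the model is required.

**Theorem 5.** (*Minimum divergence estimation*) *Let $\mu$ be as in Theorem 4, and let $\mathcal P$ be any family of probability measures containing $\mu$. Suppose that $\tilde\nu_n\in\mathcal P$ satisfy*

$$
D(\hat\mu_n,\tilde\nu_n)-\inf_{\nu\in\mathcal P}D(\hat\mu_n,\nu)\to0\quad\text{a.s.}
$$

*Then $\tilde\nu_n\Rightarrow\mu$ a.s.*

## 4. Conclusion.

Under Condition (C), ball probabilities share the continuity property of the distribution function on the line, and tightness follows from their convergence. For measures with full support, this turns the identification property of Ball Divergence into uniform consistency of its permutation test.

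Two questions remain. We have neither proved nor disproved Theorem 1 when $\mu$ has an infinite second moment and $V$ satisfies none of (C2)–(C4). In our proof, the second moment serves only to make the limits of $L(f_j)$ exist and depend linearly on $f$. Also, the constant $\delta$ in Theorem 3 comes from a compactness argument, and we give no explicit bound for it.

## Appendix.

### Proofs for the Continuity Theorem.

Let $h_x(z)=\|x+z\|-\|x\|$, and let $\mathcal H$ be the closure of $\{h_x:x\in V\}$ in $\mathcal L$. This is the horofunction compactification of $V$; see [20] for the finite-dimensional theory. The set $\mathcal H$ is compact, and its elements are convex and vanish at $0$. It is invariant under the operations

$$
h\mapsto h(y+\cdot)-h(y),\qquad h\mapsto t\,h(\cdot/t)\qquad(y\in V,\ t>0),
$$

which are continuous and send $h_x$ to $h_{x+y}$ and $h_{tx}$.

Passing from large balls to half-spaces and cones is an idea from the uniqueness theory [10, 15]. Here we need control over all bounded perturbations, including sequences with no convergent subsequence. We obtain it by choosing a minimal element of $\mathcal H$.

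**Lemma A.1.** *Let $M\subset V$ be a finite-dimensional subspace, and let $\xi\in M^*$ have norm one. There are $x_n\in V$, $g_n\in V^*$ with $\|g_n\|\le1$, a sublinear $p\in\mathcal L$ and a subspace $F\subset M$ with the following properties, where $\gamma=(p-\xi)|_F$.*

*(a) $h_{x_n}\to p$, and $\gamma>0$ on $F\setminus\{0\}$.*

*(b) $g_n(x_n)-\|x_n\|\to0$ and $g_n|_M\to\xi$.*

*(c) Suppose that $\eta_n\in\mathcal T$, $\sup_n\eta_n(0)<\infty$, and $\eta_n(x_n+\cdot)-\|x_n\|\to H$ along a subsequence. Then $a=\inf_M(H-\xi)$ is finite, and there is $b\in F$ such that*

$$
H(e)-\xi(e)=a+\gamma(e-b)\qquad\text{for all }e\in F. \tag{A.1}
$$

**Proof.** *Step 1: a minimal element.* The set $\mathcal H_\xi=\{h\in\mathcal H:h\ge\xi\text{ on }M\}$ is compact. It contains $h_x$ for any unit vector $x\in M$ with $\xi(x)=1$. Let $(y_i)$ be dense in $V$, and let $p$ minimize the continuous functional $\sum_i2^{-i}h(y_i)/(1+\|y_i\|)$ over $\mathcal H_\xi$. Then

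$$
h\in\mathcal H_\xi\text{ and }h\le p\quad\Longrightarrow\quad h=p. \tag{A.2}
$$

For $t\ge1$, the function $t\,p(\cdot/t)$ belongs to $\mathcal H_\xi$, and is at most $p$ by convexity. By (A.2), $p$ is positively homogeneous, and hence sublinear.

The set $N=\{e\in M:p(e)=\xi(e)\}$ is a convex cone. If $e\in N$, then $p(e+\cdot)-p(e)$ belongs to $\mathcal H_\xi$ and is at most $p$, so it equals $p$. Evaluating at $-e$ gives $p(-e)=-p(e)=\xi(-e)$. Thus $N$ is a subspace. Let $F$ be a complement of $N$ in $M$, and choose $x_n$ with $h_{x_n}\to p$. This proves (a).

*Step 2: the functionals.* Let $e_n$ minimize $h_{x_n}(e)-\xi(e)+\|e\|^2$ over $M$. Comparison with $e=0$ gives $\|e_n\|\le2$. Any cluster point $e$ satisfies $p(e)-\xi(e)+\|e\|^2\le0$, so $e_n\to0$.

By the subdifferential sum rule on $M$ and the Hahn–Banach theorem, the norm has a subgradient $g_n$ at $x_n+e_n$ with $\|g_n|_M-\xi\|\le2\|e_n\|$. We have $\|g_n\|\le1$ and $g_n(x_n+e_n)=\|x_n+e_n\|$. Hence $0\le\|x_n\|-g_n(x_n)\le2\|e_n\|$, which proves (b).

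*Step 3: bounded perturbations.* Choose $z_n$ such that $\tau_{z_n}$ is within $1/n$ of $\eta_n$ at $0$ and at $x_n+y_i$ for $i\le n$. Then $R=\sup_n\|z_n\|$ is finite. Along the subsequence,

$$
H(w)=\lim\big(\|x_n+z_n+w\|-\|x_n\|\big).
$$

It follows that $H-H(0)\in\mathcal H$ and $|H-p|\le R$. By convexity, for all $y,w\in V$,

$$
H(y+w)-H(y)\le\lim_{t\to\infty}\frac{H(y+tw)-H(y)}t=p(w). \tag{A.3}
$$

Applying (A.3) with $\pm w\in N$ shows that $(H-\xi)|_M$ is invariant under translations by $N$. On $F$ it is at least $\gamma-R$, and is therefore coercive. Hence it attains its minimum $a$ over $M$ at some $b\in F$.

The function $H(b+\cdot)-H(b)$ then belongs to $\mathcal H_\xi$, and it is at most $p$ by (A.3). By (A.2) it equals $p$. Restricting this identity to $F$ gives (A.1). □

The next lemma is a form of the finite-dimensional uniqueness property of translated cones that underlies [15]. We include a proof.

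**Lemma A.2.** *Let $\gamma:\mathbb R^d\to[0,\infty)$ be sublinear. Let $(U,W)$ and $(U',W')$ be random vectors in $\mathbb R\times\mathbb R^d$. If $U+\gamma(e-W)\overset d=U'+\gamma(e-W')$ for every $e\in\mathbb R^d$, then $U\overset d=U'$.*

**Proof.** The case $d=0$ is trivial. Let $\sigma$ be the difference of the two laws, and let $C=\{(s,v):\gamma(v)\le s\}$. The hypothesis says that $\sigma*1_C=0$. We must show that $\hat\sigma(\theta,0)=0$ for every $\theta$.

Suppose that $\hat\sigma(\theta_0,0)\neq0$. Choose a nonzero Schwartz function $\psi_1$ on $\mathbb R$ and a Schwartz probability density $\psi_2$ on $\mathbb R^d$. Take their Fourier transforms to be supported so close to $\theta_0$ and $0$ that $\hat\sigma$ has no zero on the compact support of $\hat\psi_1\otimes\hat\psi_2$.

Wiener's lemma [16] states that if $k\in L^1$ and $\hat k$ has no zero on a compact set, then $\hat k\hat l=1$ on that set for some $l\in L^1$. Apply it to the convolution of $\sigma$ with a Gaussian density. This gives $\psi_1\otimes\psi_2=\varphi*\sigma$ for some $\varphi\in L^1$, and so $(\psi_1\otimes\psi_2)*1_C=0$.

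Let $\pi$ be the image of $\psi_2(w)\,dw$ under $w\mapsto\gamma(-w)$. Evaluating the last identity at the points $(r,0)$ gives $\psi_1*\pi=0$. Thus the characteristic function of $\pi$ vanishes on an interval.

Since $\pi$ is carried by $[0,\infty)$, its characteristic function extends continuously to the closed upper half-plane and is holomorphic inside. By Schwarz reflection it vanishes identically. This is impossible for a probability measure. □

**The proof of Lemma 2.2.** *Step 1: a fixed subspace.* Fix $M$ and $\xi$, and take the objects given by Lemma A.1. Part (c) with $\eta_n=\tau_z$ gives

$$
p(z+e)-\xi(e)=a(z)+\gamma(e-b(z)),\qquad e\in F,
$$

where $a(z)=\inf_{e\in M}\{p(z+e)-\xi(e)\}$. In particular,

$$
a(z)\le\|z-e\|+\xi(e)\qquad\text{for every }e\in M. \tag{A.4}
$$

The pair $(a,b)$ in (A.1) is a Borel function of $H$, because $(a,b)\mapsto a+\gamma(\cdot-b)$ is a continuous injection into $C(F)$.

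The sequence $L(g_n)$ is tight, since $|L(g_n)|\le T(0)$. We claim that every subsequential limit in law $\ell$ satisfies

$$
-a(-Z)\le_{st}\ell\le_{st}a(Z). \tag{A.5}
$$

Put $H_n=T(x_n+\cdot)-\|x_n\|$. By (2.1), the triples $(H_n,L(g_n),T(0))$ are tight in $\mathcal L\times\mathbb R^2$. Pass to a further subsequence and use Skorokhod's representation, so that copies of these triples converge a.s. to $(H,\ell,R)$.

For each copy, the function $H_n(\cdot-x_n)+\|x_n\|$ belongs a.s. to $\mathcal T$, and its value at $0$ is the third coordinate. These values converge and so are bounded. Lemma A.1(c) therefore gives a random pair $(U,W)$ with

$$
H(e)-\xi(e)=U+\gamma(e-W),\qquad e\in F.
$$

For fixed $e$ we have $H_n(e)\overset d=h_{x_n}(Z+e)$, and hence $H(e)\overset d=p(Z+e)$. By Lemma A.2, $U\overset d=a(Z)$.

On the other hand, (2.2) gives, a.s. for all $e\in M$,

$$
H_n(e)\ge g_n(x_n)-\|x_n\|+g_n(e)+L(g_n).
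$$

By Lemma A.1(b), $H-\xi\ge\ell$ on $M$, so $U\ge\ell$. This proves the right inequality in (A.5). The left one follows by reflection, with the same $x_n$ and $g_n$.

*Step 2: increasing subspaces.* By scaling, assume that $\|f\|=1$. Let $M_j$ be increasing finite-dimensional subspaces with dense union and $f|_{M_1}\ne0$. Apply Step 1 to $\xi_j=f|_{M_j}/\|f|_{M_j}\|$, and call the resulting objects $a_j$, $g_{j,n}$ and $\ell_j$.

Since $\|f|_{M_j}\|\to1$, (A.4) gives $\limsup_ja_j(z)\le f(z)$ for every $z\in V$. By (A.5) and Fatou's lemma, $E\phi(\ell_j)\to E\phi(f(Z))$ for every bounded continuous nondecreasing $\phi$. Hence $\ell_j\Rightarrow f(Z)$.

Choose $f_j$ among the $g_{j,n}$ so that $\|f_j|_{M_j}-\xi_j\|\le1/j$ and the laws of $L(f_j)$ and $\ell_j$ are within $1/j$ in the Prokhorov metric. Then (2.3) holds. □

**The proof of Lemma 2.3.** By scaling, assume that $\|f\|<1$.

*Step 1: a random center.* Fix $\varepsilon>0$ and a nonzero finite-dimensional subspace $M$, equipped with a Lebesgue measure. Define

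$$
\Phi(y)=\int_M\exp\{f(y+v)-\|y+v\|\}\,dv,\qquad y\in V.
$$

If $v_y$ minimizes $\|y+v\|$ over $M$, then $\|v-v_y\|\le2\|y+v\|$ for all $v\in M$. Therefore

$$
\sup_y\Phi(y)\le\int_M\exp\{-(1-\|f\|)\|v\|/2\}\,dv<\infty.
$$

Also, $\log\Phi$ is 2-Lipschitz and invariant under translations by $M$.

Choose $y$ with $(1+\varepsilon)\Phi(y)\ge\sup\Phi$. Let $Q$ be a random point of $y+M$ with density proportional to $\exp\{f(x)-\|x\|\}$, independent of $Z$ and $(T,L)$. Write $E_Q$ for expectation over $Q$ alone. Then $E_Q\exp\{f(z)-h_Q(z)\}=\Phi(y+z)/\Phi(y)$, so for all $z\in V$,

$$
e^{-f(z)-2\operatorname{dist}(z,M)}\le E_Qe^{-h_Q(z)}\le(1+\varepsilon)e^{-f(z)}. \tag{A.6}
$$

For $t>0$, put

$$
S=\|Q+tZ\|-\|Q\|,\qquad S'=t\,T(Q/t)-\|Q\|.
$$

Conditioning on $Q$ shows that $S\overset d=S'$. The upper bound in (A.6) holds at $tz$ for every $z\in V$. By Fatou's lemma it extends to the closure of $\{(\tau_z,f(z)):z\in V\}$. Thus, a.s.,

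$$
E_Qe^{-S'}\le(1+\varepsilon)e^{-tL(f)},\qquad
E_Qe^{-S}\ge e^{-tf(Z)}\big(1-2t\operatorname{dist}(Z,M)\big). \tag{A.7}
$$

*Step 2: second-order expansion.* Let $w(s)=-s+s^2/2$. Then $|e^{-s}-1-w(s)|\le|s|^3$ for $|s|\le1$. Put

$$
\kappa(t)=E\min\{t^2\|Z\|^2,\,t^3\|Z\|^3\}.
$$

By dominated convergence, $\kappa(t)=o(t^2)$ as $t\to0$.

Both $|S'|$ and $|tL(f)|$ are at most $R=tT(0)$, which has the law of $t\|Z\|$. On $\{R\le1\}$, (A.7) gives

$$
E_Qw(S')\le w(tL(f))+2R^3+3\varepsilon.
$$

On $\{R>1\}$, we have $|w(S')-w(tL(f))|\le3R^2$. Hence

$$
Ew(S')\le Ew(tL(f))+3\kappa(t)+3\varepsilon.
$$

The same argument with the second inequality in (A.7) gives

$$
Ew(S)\ge Ew(tf(Z))-3\kappa(t)-6t\,E\operatorname{dist}(Z,M).
$$

The left sides are equal. Keep $t$ fixed, let $\varepsilon\to0$, and let $M$ increase through subspaces with dense union. We obtain

$$
Ew(tf(Z))\le Ew(tL(f))+6\kappa(t).
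$$

Adding the same inequality for $-f$ gives $t^2Ef(Z)^2\le t^2EL(f)^2+12\kappa(t)$. Divide by $t^2$ and let $t\to0$. □

**The proof of Theorem 1 in cases (C3) and (C4).** Let $(T,L)$ be as in Section 2.1. We verify the hypothesis of Lemma 2.1.

*Case (C3).* Fix a compatible metric on $S$ and distinct points $s_1,\dots,s_d$. For large $n$, choose $\varphi_{i,n}\in V$ with disjoint supports, such that $0\le\varphi_{i,n}\le1$, $\varphi_{i,n}(s_i)=1$, and the support of $\varphi_{i,n}$ lies within $1/n$ of $s_i$. For each $z\in V$,

$$
\|n\varphi_{i,n}+z\|-n\to z(s_i).
$$

Thus $U_{i,n}=T(n\varphi_{i,n})-n$ converges in law to $Z(s_i)$. By (2.2), $U_{i,n}\ge L(\delta_{s_i})$, so $L(\delta_{s_i})\le_{st}Z(s_i)$. Reflection gives the reverse inequality, and the two laws are equal. The nonnegative variables $\arctan U_{i,n}-\arctan L(\delta_{s_i})$ then have means tending to zero. Hence $U_{i,n}\to L(\delta_{s_i})$ in probability.

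Fix $c\in\mathbb R^d$, write $|c|=\max_i|c_i|$, and put $x_n=\sum_i(n+c_i)\varphi_{i,n}$. If $\|z\|\le R$ and $a>2R$, then $\|a\varphi_{i,n}+z\|$ is the maximum of $a\varphi_{i,n}+z$. This maximum is attained where $\varphi_{i,n}\ge1-2R/a$. Since the supports are disjoint, for $n-|c|>2R$ we get

$$
\Big|\tau_z(x_n)-\max_i\{c_i+\tau_z(n\varphi_{i,n})\}\Big|\le\frac{2R|c|}{n-|c|}.
$$

This bound extends to every $\eta\in\mathcal T$ with $\eta(0)<R$. Letting $n\to\infty$ in $T(x_n)-n\overset d=\tau_Z(x_n)-n$ gives

$$
\max_i\{c_i+L(\delta_{s_i})\}\overset d=\max_i\{c_i+Z(s_i)\}.
$$

As $c$ is arbitrary, $(L(\delta_{s_i}))_{i\le d}$ and $(Z(s_i))_{i\le d}$ have the same distribution function. Apply Lemma 2.1 to the evaluations at a countable dense subset of $S$.

*Case (C4).* Let $\|x\|=1$, and let $g$ be the derivative of the norm at $x$. Then

$$
L(g)\le T(nx)-n\overset d=\|nx+Z\|-n\to g(Z),
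$$

so $L(g)\le_{st}g(Z)$. Replacing $x$ by $-x$ gives $L(g)\overset d=g(Z)$.

Every norm-attaining functional is a multiple of such a $g$. Norm-attaining functionals are norm dense in $V^*$ by the Bishop–Phelps theorem [4]. Since $|L(f)-L(g)|\le\|f-g\|T(0)$, we conclude that $L(f)\overset d=f(Z)$ for every $f\in V^*$. □

### Proofs of Asymptotic Properties.

**The proof of Theorem 3.** *Step 1: separation.* Suppose that $\mu_k\in\mathcal K$, $d_P(\mu_k,\nu_k)\ge\varepsilon$ and $A(\mu_k,\nu_k)\to0$. Along a subsequence, $\mu_k\Rightarrow\mu\in\mathcal K$. Theorem 2(a) gives $\nu_k\Rightarrow\mu$ along it, which is a contradiction. Hence there is $\delta\in(0,1]$ such that $A(\mu,\nu)\ge\delta$ for all the pairs in the theorem.

*Step 2: the permutation distribution.* As in [2, Lemma 2.1], we bound the critical value by a quantity that does not depend on the data. Put $k=\min(n,m)$ and $B_{ij}=\bar B(X_i,\rho(X_i,X_j))$.

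Permute a fixed pooled sample uniformly, and condition on the $l\in\{1,2\}$ observations placed in positions $i$ and $j$. Let $\pi_0$ be the proportion of the remaining observations that lie in $B_{ij}$. Then $n\hat\mu_n(B_{ij})-l$ and $m\hat\nu_m(B_{ij})$ are hypergeometric. Their means are $(n-l)\pi_0$ and $m\pi_0$, and their variances are at most $n/4$ and $m/4$. Therefore

$$
\big\|\hat\mu_n(B_{ij})-\hat\nu_m(B_{ij})\big\|_{L^2}\le\frac2n+\frac1{2\sqrt n}+\frac1{2\sqrt m}\le\frac3{\sqrt k}.
$$

The other half of the statistic is treated in the same way, so its permutation mean is at most $18/k$ in total. By Markov's inequality, the test rejects whenever $D_{n,m}\ge18/(\alpha k)$.

*Step 3: the observed statistic.* Let

$$
A_{n,m}=A(\hat\mu_n,\hat\nu_m),\qquad\tilde A=n^{-2}\sum_{i,j}[\mu-\nu]^2(B_{ij}).
$$

Minkowski's inequality and the calculation of Step 2, now with binomial variables, give

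$$
E\Big(\sqrt{A_{n,m}}-\sqrt{\tilde A}\Big)^2\le n^{-2}\sum_{i,j}E\big[(\hat\mu_n-\mu)(B_{ij})-(\hat\nu_m-\nu)(B_{ij})\big]^2\le\frac9k.
$$

Changing one $X_i$ changes $\tilde A$ by at most $2/n$. The Efron–Stein inequality gives $\operatorname{Var}\tilde A\le1/n$. Also $|E\tilde A-A(\mu,\nu)|\le1/n$, so $E(\tilde A-A(\mu,\nu))^2\le2/n$. It follows that

$$
P\Big(A_{n,m}<\frac\delta8\Big)\le P\Big(\tilde A<\frac\delta2\Big)+P\Big(\Big(\sqrt{A_{n,m}}-\sqrt{\tilde A}\Big)^2>\frac\delta8\Big)\le\frac8{n\delta^2}+\frac{72}{k\delta}\le\frac{80}{k\delta^2}.
$$

If $k\ge144/(\alpha\delta)$, then $A_{n,m}\ge\delta/8$ implies rejection by Step 2, and the stated bound follows. For smaller $k$, the stated bound exceeds one. □

**The proof of Theorem 4.** If $\mu$ is outside the weak closure of $\mathcal A$, apply Theorem 3 with $\mathcal K=\{\mu\}$.

Otherwise, take $\nu_j\in\mathcal A$ with $\nu_j\Rightarrow\mu$, and fix $n$ and $m$. The test depends on the pooled sample $(z_i)$ only through the comparisons of $\rho(z_i,z_r)$ with $\rho(z_i,z_s)$ for $r\ne s$. Since spheres are $\mu$-null, none of these comparisons is a tie, $\mu^{\otimes(n+m)}$-a.s. The rejection region is therefore a continuity set of $\mu^{\otimes(n+m)}$, and

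$$
\beta_{n,m}(\mu,\nu_j)\to\beta_{n,m}(\mu,\mu)\le\alpha.
$$

Thus $\inf_{\nu\in\mathcal A}\beta_{n,m}(\mu,\nu)\le\alpha$ for all $n$ and $m$. □

**The proof of Theorem 5.** Almost surely $\hat\mu_n\Rightarrow\mu$. On this event, Theorem 2(b) gives $D(\hat\mu_n,\mu)\to0$. Since $\mu\in\mathcal P$, it follows that $D(\hat\mu_n,\tilde\nu_n)\to0$ a.s. Theorem 2(a), applied to each such outcome, gives $\tilde\nu_n\Rightarrow\mu$. □

## References.

[1] Aniszczyk, B. (1977). Uniformity in weak convergence with respect to balls in $l^\infty$, $c$, $C([0,1])$. *Math. Scand.* **41** 290–294.

[2] Banerjee, B. and Ghosh, A. K. (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

[3] Baushev, A. N. (2002). On the weak convergence of probability measures in a Banach space. *J. Math. Sci. (New York)* **109** 2037–2046.

[4] Bishop, E. and Phelps, R. R. (1961). A proof that every Banach space is subreflexive. *Bull. Amer. Math. Soc.* **67** 97–98.

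[5] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[6] Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika* **18** 157–160.

[7] Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.* **52** 757–792.

[8] Godefroy, G. and Kalton, N. J. (1989). The ball topology and its applications. *Contemp. Math.* **85** 195–237.

[9] Grinblat, L. Š. (1977). Convergence of probability measures on separable Banach spaces. *Proc. Amer. Math. Soc.* **67** 321–323.

[10] Hoffmann-Jørgensen, J. (1975). Measures which agree on balls. *Math. Scand.* **37** 319–326.

[11] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[12] Krivine, J.-L. and Maurey, B. (1981). Espaces de Banach stables. *Israel J. Math.* **39** 273–295.

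[13] Liu, Y. and Pagès, G. (2020). Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli* **26** 1171–1204.

[14] Pan, W., Tian, Y., Wang, X. and Zhang, H. (2018). Ball Divergence: nonparametric two sample test. *Ann. Statist.* **46** 1109–1137.

[15] Preiss, D. and Tišer, J. (1991). Measures in Banach spaces are determined by their values on balls. *Mathematika* **38** 391–397.

[16] Reiter, H. and Stegeman, J. D. (2000). *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed. Oxford University Press.

[17] Simon-Gabriel, C.-J., Barp, A., Schölkopf, B. and Mackey, L. (2023). Metrizing weak convergence with maximum mean discrepancies. *J. Mach. Learn. Res.* **24**.

[18] Topsøe, F. (1976). Uniformity in weak convergence with respect to balls in Banach spaces. *Math. Scand.* **38** 148–158.

[19] van Delft, A. (2026). Characterizing metric-space-valued processes: separating classes and weak invariance principles for measure-theoretic inference. arXiv:2606.13084.

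[20] Walsh, C. (2007). The horofunction boundary of finite-dimensional normed spaces. *Math. Proc. Cambridge Philos. Soc.* **142** 497–507.

[21] Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021). Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.

[22] Ziegel, J., Ginsbourger, D. and Dümbgen, L. (2022). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.
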